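# Conditional marginal expected shortfall with a short-tailed conditioning variable: the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal expected shortfall $\mathbb E(Y^{(1)}|Y^{(2)}\ge Q_2(1-p))$ does not depend on the continuous marginal law of $Y^{(2)}$, and without covariates that law plays no part in estimating it. We show that with a random covariate it can determine the optimal rate. Here $Y^{(1)}$ is heavy-tailed with extreme value index below $1/2$, and $Y^{(2)}$ has a finite unknown endpoint which varies with the covariate. We assume Hall-type density expansions at the endpoint, Hölder conditions of order at most one on the tail parameters, and a moment condition on the tail dependence. We then find the minimax exponent for every negative extreme value index of $Y^{(2)}$, every Hölder smoothness of the endpoint and every dimension. There are three regimes. In one of them the optimal estimator works closer to the endpoint than the error of the estimated endpoint curve, by locating the curve near the largest values of $Y^{(1)}$. When tuned with the exponents of the model, the estimator attains the optimal exponent, and after undersmoothing it is asymptotically normal.

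## 1 Introduction

Value-at-Risk and the conditional tail expectation summarize the upper tail of a single loss. When a loss $Y^{(1)}\ge0$ is driven by a second variable $Y^{(2)}$, the corresponding summary is the marginal expected shortfall (MES). This is the mean of $Y^{(1)}$ given that $Y^{(2)}$ exceeds its $(1-p)$-quantile (Acharya et al. 2017). Cai et al. (2015) estimated it for small $p$ and heavy-tailed $Y^{(1)}$. Their estimator uses only the ranks of $Y^{(2)}$, whose distribution function merely has to be continuous. For later developments, see Cai and Musta (2020) and Padoan et al. (2023).

Goegebeur et al. (2021) added a random covariate $X\in\mathbb R^d$. Write $f_X$ for its density, and $\overline F_j(\cdot|x)$ and $Q_j(\cdot|x)$ for the conditional survival and quantile functions of $Y^{(j)}$. Their target, and ours, is
$$\theta_p=\mathbb E\big[Y^{(1)}\,\big|\,Y^{(2)}\ge Q_2(1-p|x_0),\,X=x_0\big].$$
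They proved asymptotic normality of a kernel estimator at intermediate levels, and Goegebeur et al. (2023) extrapolated it. Both papers take $Y^{(2)}$ to be conditionally of Pareto type, which excludes drivers with a physical upper bound. Since $\theta_p$ is unchanged by increasing transformations of $Y^{(2)}$, even those depending on $X$, this restriction may look like a mere convenience.

We show that the tail of $Y^{(2)}$ matters. Suppose that $Y^{(2)}$ has a finite conditional endpoint $e(x)$. Deciding whether an observation is extreme then requires precise knowledge of $e$. The kernel estimator can be inconsistent even when $e$ is linear (Proposition 2.1). Under Assumptions $(\mathcal D)$, $(\mathcal H)$ and $(\mathcal R)$ below, we determine the exponent of the best possible rate (Theorems 2.1 and 2.2). Three cases occur:

- the unknown endpoint costs nothing in the exponent;
- it costs a power of $n$, and plugging in an estimate of the whole curve $e$ is optimal;
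- it costs a power of $n$, and the optimum is attained by locating $e$ only on small patches around the largest losses.

Two devices give the upper bound. A family of test functions removes the effect of misplacing the endpoint exactly, whatever the law of the displacement. In addition, tail dependence makes a large value of $Y^{(1)}$ evidence that $Y^{(2)}$ is near its endpoint.

To our knowledge, no minimax theory is available for this problem. For one response, Daouia et al. (2013) allow a negative index in kernel estimation of extreme quantiles. Yoshida (2023) allows indices above $-1/2$, given a threshold function that approaches the endpoint. Our endpoint model is of the type introduced by Hall (1982). Estimation of endpoint curves was studied by Härdle et al. (1995), Hall et al. (1997) and Jirak et al. (2014), and we claim no novelty for our preliminary estimator of $e$. Drees et al. (2019) study the residuals from such curves.

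Several ingredients come from elsewhere. The test functions are smoothed Riemann–Liouville derivatives (Samko et al. 1993), and the extrapolation is that of Weissman (1978). Close pairs of design points were used to remove a nuisance function by Robins et al. (2008) and Shen et al. (2020). Lower bounds that randomize a nuisance function and match moments appear in Wang et al. (2008) and Shen et al. (2020).

Section 2 contains the estimator and the results, Section 3 gives examples, and Section 4 lists what remains open. Proofs are in Section 5.

## 2 Estimator and asymptotic properties

We observe $n$ independent copies of $(Y^{(1)},Y^{(2)},X)$. Let $x_0\in I:=[0,1]^d$, and let $\|\cdot\|$ denote the supremum norm. Fix $\alpha,\beta,\zeta>0$, $\eta\in(0,1]$ and $L>1$. Put $W:=e(X)-Y^{(2)}$.

**Assumption $(\mathcal D)$** *Given $X=x\in I$, the variable $W$ takes values in $(0,L]$ and has a density $f_0(\cdot|x)$. With $f_1(u|x):=\mathbb E[Y^{(1)}|W=u,X=x]f_0(u|x)$, we have for $0<u\le L$*
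$$|f_j(u|x)-A_j(x)\alpha_j(x)u^{\alpha_j(x)-1}|\le Lu^{\alpha_j(x)-1+\beta},\qquad j=0,1,$$
$$\mathbb E[(Y^{(1)})^q|W=u,X=x]\le Lu^{-q\alpha_0(x)\gamma_1(x)}.$$
*Here $q=2+1/L$, $\alpha_1=\alpha_0(1-\gamma_1)$, $1/L\le A_j\le L$, $1/L\le\alpha_0\le\alpha$, $\gamma_1\ge1/L$ and $q\gamma_1\le1-1/L$.*

Thus $Y^{(2)}$ has extreme value index $-1/\alpha_0(x)$. Integration gives, with all functions evaluated at $x_0$,
$$\theta_p=A_1A_0^{\gamma_1-1}p^{-\gamma_1}\big(1+O(p^{\beta/\alpha_0})\big).\tag{2.1}$$
The condition on $f_1$ is a differentiated form of this familiar expansion.

**Assumption $(\mathcal H)$** *On $I$ we have $1/L\le f_X\le L$, and $A_0,A_1,\alpha_0,\gamma_1$ are $\eta$-Hölder with constant $L$. The partial derivatives of $e$ of orders $0,\dots,\lceil\zeta\rceil-1$ are bounded by $L$, and those of the highest order are $(\zeta-\lceil\zeta\rceil+1)$-Hölder with constant $L$.*

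The last condition says that a loss with exceedance probability $t$ comes with a value of $Y^{(2)}$ whose exceedance probability is $O(t)$, in the sense of one moment.

**Assumption $(\mathcal R)$** *Let $\lambda:=\beta+(\alpha_0(x_0)-1)_++1/L$. For $x\in I$ and $y\ge1$,*
$$L^{-1}\le y^{1/\gamma_1(x)}\overline F_1(y|x)\le L,\qquad \mathbb E[W^\lambda|Y^{(1)}>y,X=x]\le L\,\overline F_1(y|x)^{\lambda/\alpha_0(x)}.$$

Let $\mathcal P$ be the class of laws satisfying the three assumptions.

Consider first the estimator of Goegebeur et al. (2021),
$$\bar\theta_n=\frac{\sum_iK_h(x_0-X_i)Y_i^{(1)}\mathbb 1_{\{Y_i^{(2)}\ge\hat Q\}}}{p\sum_iK_h(x_0-X_i)}.$$
Here $K$ is a bounded density on the unit ball, $K_h=h^{-d}K(\cdot/h)$, and $\hat Q$ is the kernel-weighted empirical $(1-p)$-quantile of $Y^{(2)}$.

**Proposition 2.1.** *Let $X$ and $V$ be independent and uniform on $I$ and $(0,1)$, and let $x_0$ be interior. Put $Y^{(1)}=V^{-\gamma}$ and $Y^{(2)}=e(X)-V^{1/\alpha}$, with $0<\gamma<1/2$ and $e$ affine and non-constant. If $h\to0$, $nph^d\to\infty$ and $p^{1/\alpha}/h\to0$, then $\bar\theta_n/\theta_p\to0$ in probability.*

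To describe what is attainable, let
$$\alpha_*:=\min\Big(\alpha,\frac{\alpha+2\beta}{1+\beta}\Big),\qquad d_*:=\frac d{\min(\zeta,1)},\qquad D:=\alpha+2\beta+\frac{\beta d}\eta,$$
and define
$$r_0:=\frac\beta D,\qquad r_1:=\frac{\beta}{\alpha_*+d/\zeta},\qquad r_2:=\frac{Dr_0+(\alpha_*+d_*)r_1}{D+\alpha+d_*},$$
$$r:=\min\{r_0,\max(r_1,r_2)\}.\tag{2.2}$$
Note that $r<\beta/\alpha$. Our tuning sequences are
$$w_0=n^{-r/\beta},\quad w=w_0(\ln n)^{2+1/\alpha},\quad H=w_0^{\beta/\eta},\quad \delta=\max(w_0,n^{-r_1/\beta}),\quad h=\min(\delta^{1/\zeta},H).$$
All cubes in the construction are dyadic, with side lengths rounded down to powers of two. Let $Q\subset I$ be a cube of side $H$ containing $x_0$.

Split the sample in two halves. The first half will provide a set $\Omega\subset Q$ and a proxy $\hat e$ for $e$ on $\Omega$. Suppose for now that these are given.

With $m=\lceil\alpha\rceil+3$ and $0\le a\le\alpha+2$, define
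$$\psi_a(s):=\frac1{\Gamma(m+1-a)}\sum_{k=0}^m(-1)^{m-k}\binom mk(1+k-s)_+^{m-a}.$$
Let $S$ be one plus the sum of $m$ independent uniform variables on $(0,1)$. Lemma 5.1 shows that, for $\mu>0$ and $b>-1$,
$$\int_0^\infty\psi_a(u-b)\,\mu u^{\mu-1}du=\frac{\Gamma(1+\mu)}{\Gamma(1+\mu-a)}\,\mathbb E(S+b)^{\mu-a}.\tag{2.3}$$
As a function of $a$, the right side has its first zero at $1+\mu$, and it equals $\Gamma(1+\mu)$ at $\mu$. Neither fact involves the shift $b$.

Take the first $N$ observations of the second half whose covariates lie in $\Omega$, and number them $1,\dots,N$. For $j=0,1$ set
$$R_i:=\frac{\hat e(X_i)-Y_i^{(2)}}w,\qquad T_j(a):=\frac1N\sum_{i=1}^N(Y_i^{(1)})^j\psi_a(R_i),$$
$$\hat\alpha_j:=\inf\{a\in[0,\alpha+1]:T_j(1+a)\le0\},\qquad \hat B_j:=\frac{T_j(\hat\alpha_j)}{\Gamma(1+\hat\alpha_j)}.$$
Our estimator is
$$\hat\theta_p:=\frac{\hat B_1}{\hat B_0}\Big(\frac{\hat B_0}p\Big)^{\hat\gamma},\qquad \hat\gamma:=1-\frac{\hat\alpha_1}{\hat\alpha_0}.\tag{2.4}$$
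We set $\hat\theta_p=1$ whenever the construction fails to give a positive number.

It remains to build $\Omega$ and $\hat e$ from the first half. We begin with a piecewise polynomial estimator $\tilde e$. Divide $Q$ into *cells* of side $h$. Divide each cell into a fixed number of subcubes $\mathcal C$, so that every polynomial of degree less than $\zeta$ oscillates on each subcube by at most half of its supremum norm on the cell. The candidates are the polynomials $P$ of degree less than $\zeta$ whose coefficients, in the rescaled coordinates of the cell, lie in $\delta\mathbb Z\cap[-n,n]$. Let $P_0$ minimize
$$\max_{\mathcal C}\Big|\min_{X_i\in\mathcal C}\big(P(X_i)-Y_i^{(2)}\big)\Big|.$$

If $\alpha\le2$, take $\tilde e=P_0$ on the cell. If $\alpha>2$, put $v=\delta^{1/(1+\beta)}$, and let $\hat F_{\mathcal C}(u;P)$ be the fraction of observations in $\mathcal C$ with $P(X_i)-Y_i^{(2)}\le u$. Then $\tilde e$ minimizes
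$$\max_{\mathcal C}\big|\ln\hat F_{\mathcal C}(v;P)-2\ln\hat F_{\mathcal C}(2v;P)+\ln\hat F_{\mathcal C}(4v;P)\big|\tag{2.5}$$
over the candidates with $\|P-P_0\|\le v/\ln n$.

- If $r\le r_1$, take $\Omega=Q$ and $\hat e=\tilde e$.
- If $r>r_1$, divide $Q$ into *blocks* of side $h_1=(nw_0^\alpha)^{-1/d}$. In each block, let $(Y_*^{(1)},Y_*^{(2)},X_*)$ be an observation with the largest $Y^{(1)}$. Its *patch* is the cube of side $h_2=h(w_0/\delta)^{1/\min(\zeta,1)}$ containing $X_*$. Let $\Omega$ be the union of the patches, and on each patch put
$$\hat e(x):=Y_*^{(2)}+\tilde e(x)-\tilde e(X_*).$$

**Theorem 2.1.** *Let $N=\lfloor n^{2r}w^{-\alpha}\rfloor$. There is a constant $C$ such that*
$$\sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\sup_{0<p\le n^{-\alpha r/\beta}}\frac{|\ln(\hat\theta_p/\theta_p)|}{\ln(1/p)}>n^{-r}(\ln n)^C\Big)\to0.$$

The range of $p$ includes all $p\le1/n$. At these levels the exponent cannot be improved.

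**Theorem 2.2.** *Let $L\ge L_0(\alpha,\beta,\eta,\zeta,d)$. For every $r'>r$ and every sequence $p=p_n\le1/n$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(|\tilde\theta/\theta_p-1|>n^{-r'}\big)\ge\tfrac12,$$
*where the infimum is over all estimators. This remains true if $f_X$, $\alpha_0$ and the conditional law of $Y^{(1)}$ are known.*

If $e$ is known, say $e\equiv2$ after a shift, the same proofs give both theorems with $r_0$ in place of $r$, taking $\Omega=Q$ and $\hat e=e$. With $\rho=\beta/\alpha$, we have $1/r_0=2+1/\rho+d/\eta$. This combines the exponents of Hall and Welsh (1984) and Stone (1980).

Since $\alpha_*\le\alpha$, the number $r_2$ is at most a weighted mean of $r_0$ and $r_1$, with equality when $\alpha\le2$. Hence the unknown endpoint lowers the exponent if and only if $r_1<r_0$, that is,
$$\alpha_*+\frac d\zeta>\alpha+2\beta+\frac{\beta d}\eta.$$
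If this holds and $\alpha\le2$, then $r_1<r=r_2<r_0$. In that case the working scale $w$ is smaller than $\delta$, the accuracy of $\tilde e$, by a power of $n$. Moreover, if $\alpha\to0$ with $\rho$ fixed, then $r_0$ stays constant while $r\to0$, for any fixed smoothness $\zeta$.

For confidence intervals, put $\hat\sigma^2:=N^{-2}\sum_{i=1}^N\hat\xi_i^2$, where
$$\hat\xi_i:=(1-\hat\gamma)\left(\frac{Y_i^{(1)}\psi_{1+\hat\alpha_1}(R_i)}{\hat\alpha_1T_1'(1+\hat\alpha_1)}-\frac{\psi_{1+\hat\alpha_0}(R_i)}{\hat\alpha_0T_0'(1+\hat\alpha_0)}\right).$$

**Theorem 2.3.** *Assume $(\mathcal D)$, $(\mathcal H)$ and $(\mathcal R)$. Choose $N$ so that $k_n:=Nw^{\alpha_0(x_0)}\to\infty$ and $k_n\le n^{2r'}$ for some $r'<r$. Then $k_n\hat\sigma^2$ is bounded away from zero and infinity in probability, and for every sequence $p\le1/n$,*
$$\frac{\ln(\hat\theta_p/\theta_p)}{\hat\sigma\ln(\hat B_0/p)}\rightsquigarrow\mathcal N(0,1).$$

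## 3 Examples

In both models, $X$ is uniform on $I$ and $Y^{(2)}=e(X)-V^{1/\alpha_0(X)}$, with $V$ uniform given $X$ and $e$ as in $(\mathcal H)$. The other parameter functions are positive and $\eta$-Hölder, with $\gamma_1<1/2$ and $\alpha_0\le\alpha$. The constant $L$ is taken large.

**Model 1.** Let $Y^{(1)}=ZV^{-\gamma_1(X)}$, with $Z$ lognormal and independent of $(V,X)$. Then $f_0$ and $f_1$ are exact powers on $(0,1)$. Since $\{Y^{(1)}>y\}=\{V<(Z/y)^{1/\gamma_1}\}$ and $Z$ has all moments, the assumptions hold for every $\beta$.

**Model 2.** Let $Y^{(1)}=U^{-\gamma_1(X)}$, where $(U,V)$ has the Clayton copula $(u^{-\vartheta}+v^{-\vartheta}-1)^{-1/\vartheta}$ with $\vartheta=\vartheta(X)$. Given $V=v$, we have $U^{-\vartheta}=1+v^{-\vartheta}Z$, where $\mathbb P(Z>z)=(1+z)^{-1-1/\vartheta}$. Therefore
$$\mathbb E[Y^{(1)}|V=v,X]=v^{-\gamma_1}\big(\mathbb EZ^{\gamma_1/\vartheta}+O(v^\vartheta)\big),$$
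and the $q$-th conditional moment is $O(v^{-q\gamma_1})$. By symmetry, $\mathbb E[V^t|U,X]\le U^t\,\mathbb EZ^{-t/\vartheta}$, which is finite for $0<t<\vartheta$. The assumptions hold whenever $\beta+(\alpha_0(x_0)-1)_+<\inf_I\alpha_0\vartheta$.

All three regimes of (2.2) occur. Take $d=3$, $\eta=\zeta=1$ and $\beta=1/3$. Then $r=r_2$ for $\alpha\le14/3$, $r=r_1$ for $14/3\le\alpha\le22/3$, and $r=r_0$ for $\alpha\ge22/3$. At $\alpha=1$, a known endpoint gives the exponent $1/8$, the plug-in construction gives $1/12$, and the minimax exponent is $1/10$.

## 4 Closing remarks

The following points are not settled here.

- We identify the exponent only. A gap of order $n^{o(1)}$ remains between the bounds.
- The tuning uses $\alpha,\beta,\eta,\zeta$. We have studied neither adaptation nor finite sample behavior.
- Assumption $(\mathcal R)$ enters the upper bound only when $r>r_1$. Without it, our proofs place the minimax exponent between $\min(r_0,r_1)$ and $r$.
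- Unlike Goegebeur et al. (2021), we impose no smoothness in $x$ on the remainders in $(\mathcal D)$. The lower bound refers to this class. The cases $\eta>1$ and $\gamma_1\ge1/2$ are not covered.

## 5 Appendix

Write $Y=Y^{(1)}$, $\gamma=\gamma_1(x_0)$, $A_j=A_j(x_0)$ and $a_t=\alpha_0(x_0)(1-t\gamma)$. Then $a_t\ge L^{-2}$ for $0\le t\le q$. Constants $c,C$ and stochastic orders are uniform over $\mathcal P$, and $n$ is large. Let $b:=(e-\hat e)/w$ on $\Omega$, so that $R_i=W_i/w-b(X_i)$. Brackets $\langle\cdot\rangle$ denote the mean under the law of $X$ given $X\in\Omega$.

We record an identity. If $u=n^{-t/\beta}$ and $\delta_*=n^{-r_1/\beta}$, then $n\delta_*^{d/\zeta}=\delta_*^{-\alpha_*}$, and hence
$$n^2u^{2\alpha+2\beta+\beta d/\eta}\,\delta_*^{d/\zeta}(u/\delta_*)^{d_*}=n^{(D+\alpha+d_*)(r_2-t)/\beta}.\tag{5.1}$$

**Lemma 5.1.** *Identity (2.3) holds. For $i=0,1,2$ and $0\le a\le\alpha+2$,*
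$$|\partial_a^i\psi_a(s)|\le C(2+|s|)^{-a}\ln^i(2+|s|)\,\mathbb 1_{\{s<m+1\}}.$$

**Lemma 5.2.** *With probability tending to one, $\sup_Q|\tilde e-e|\le C\delta(\ln n)^{\max(1,1/\alpha)}$.*

**Lemma 5.3.** *With probability tending to one, $b\ge-1/2$ on $\Omega$ and $n|\Omega|\ge cn^{2r}w_0^{-\alpha}$. Moreover, $\langle(2+b)^\lambda\rangle=O_{\mathbb P}(1)$.*

These lemmas are proved in Section 5.4.

### 5.1 Proof of Theorem 2.1

We treat any $N\le n^{2r}w^{-\alpha}$ with $k_n=Nw^{a_0}\to\infty$. By Lemma 5.3, the second half contains $N$ observations in $\Omega$ with probability tending to one. We may therefore condition on the first half, regard these observations as independent draws given $X\in\Omega$, and assume
$$b\ge-1/2,\qquad\langle(2+b)^\lambda\rangle\le\Lambda\tag{5.2}$$
for a fixed $\Lambda$. Constants may depend on $\Lambda$. Put $\varepsilon_n=w^\beta+H^\eta\ln n$ and $\iota=1/(4L^2)$.

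By $(\mathcal D)$, $(\mathcal H)$ and $H^\eta\ln n\to0$, for $x\in Q$ and $u>0$,
$$|w^{1-a_j}f_j(wu|x)-A_ja_ju^{a_j-1}|\le C\varepsilon_nu^{a_j-1}(u^{-\iota}+u^{\beta+\iota}).\tag{5.3}$$
For $wu>L$ this holds because $f_j$ vanishes and $w^\beta u^\beta>1$.

Let $\mathcal A_j=[\min(a_j,1)-\iota,\alpha+2]$. By Lemma 5.1, $|\partial_a^i\psi_a|\le C\Psi_j$ for $a\in\mathcal A_j$ and $i\le2$, where
$$\Psi_j(s):=(2+|s|)^{2\iota-\min(a_j,1)}\mathbb 1_{\{s<m+1\}}\le1.$$
Splitting the integral at $u=b_+/2$ gives, for $\iota\le\mu\le a_j+\beta+\iota$,
$$\int_0^\infty\Psi_j(u-b)u^{\mu-1}du\le C(2+b)^{\mu+2\iota-\min(a_j,1)}\le C(2+b)^\lambda.\tag{5.4}$$

*Mean.* By (2.3) and (5.2)–(5.4), $w^{-a_j}\mathbb ET_j(a)=\Phi_j(a)+O(\varepsilon_n)$ uniformly on $\mathcal A_j$, where
$$\Phi_j(a):=\frac{A_j\Gamma(1+a_j)}{\Gamma(1+a_j-a)}\big\langle\mathbb E(S+b)^{a_j-a}\big\rangle.$$
The same holds for the first derivative. By (5.2), $\Phi_j$ and its first two derivatives are bounded on $\mathcal A_j$.

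*Fluctuations.* For $t\in[0,q]$, $(\mathcal D)$ and Jensen's inequality give
$$w^{1-a_t}\,\mathbb E[Y^t|W=wu,X=x]\,f_0(wu|x)\le Cu^{a_t-1}(u^{-\iota}+u^\iota).$$
Since $a_{jt}-ta_j=a_0(1-t)$, it follows from (5.4) that
$$\mathbb E\big(w^{-a_j}Y^j\Psi_j(R)\big)^t\le Cw^{a_0(1-t)},\qquad t=2,q.\tag{5.5}$$
So $w^{-a_j}T_j(a)$ and its first two derivatives have variances $O(1/k_n)$. Apply the inequality $\sup g^2\le C\int(g^2+g'^2)$ on $\mathcal A_j$ to the centered process and to its derivative. With $\tau_n:=\varepsilon_n+k_n^{-1/2}$, we obtain
$$\sup_{\mathcal A_j}\big(|w^{-a_j}T_j-\Phi_j|+|w^{-a_j}T_j'-\Phi_j'|\big)=O_{\mathbb P}(\tau_n).\tag{5.6}$$

*Inversion.* For $0\le a\le a_j+1/2$, we have $\Phi_j(1+a)=(a_j-a)\Xi_j(a)$, where
$$\Xi_j(a):=\frac{A_j\Gamma(1+a_j)}{\Gamma(1+a_j-a)}\big\langle\mathbb E(S+b)^{a_j-a-1}\big\rangle.$$
By (5.2), $S+b\ge1/2$, and at least half of the mass has $b\le(2\Lambda)^{1/\lambda}$. Hence $c\le\Xi_j\le C$. Now (5.6) yields $\hat\alpha_j-a_j=O_{\mathbb P}(\tau_n)$. Since $\Phi_j(a_j)=A_j\Gamma(1+a_j)$, it also yields $\hat B_j=A_jw^{a_j}(1+O_{\mathbb P}(\tau_n))$.

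For $p\le n^{-\alpha r/\beta}$, the remainder in (2.1) is $O(w^\beta)$. Comparing (2.1) with (2.4), we get, uniformly in these $p$,
$$\ln(\hat\theta_p/\theta_p)=(\hat\gamma-\gamma)\ln(\hat B_0/p)+O_{\mathbb P}(\tau_n).\tag{5.7}$$
Here $\hat\gamma-\gamma=O_{\mathbb P}(\tau_n)$ and $|\ln(\hat B_0/p)|=O_{\mathbb P}(\ln(1/p))$. For the stated $N$, we have $k_n\ge cn^{2r}$ because $a_0\le\alpha$. Thus $\tau_n\le n^{-r}(\ln n)^C$, and the theorem follows on increasing $C$. ∎

### 5.2 Proof of Theorem 2.2

Choose $t\in(r,r')$ with $t<\beta/\alpha$. In this subsection the tuning symbols are redefined, starting with $\varepsilon=n^{-t}$, $w=\varepsilon^{1/\beta}$ and $H=\varepsilon^{1/\eta}$.

*Step 1: two hypotheses.* Let $g$ be the density on $(1,2)$ proportional to $\exp(-\frac1{s-1}-\frac1{2-s})$, and let $G$ be its distribution function. Each $\phi\in\{g,G,1-G\}$ satisfies
$$|\phi^{(k)}|\le C_k\sqrt\phi,\qquad k\ge0.\tag{5.8}$$
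Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]^d$ and zero outside $[-1,1]^d$. Put $\nu=\alpha/4$.

For an integer $M\ge1$ fixed below, choose a function $\kappa$ on $[1,2]$ with $|\kappa|\le1$ and
$$\int\kappa g=0,\qquad\int s^{(k+\alpha)/\nu}\kappa g=0\quad(0\le k<M),\qquad\int s\kappa g>0.$$
Distinct powers are linearly independent. So we can project $s$ in $L^2(g)$ on the other listed powers, and take for $\kappa$ a multiple of the residual.

For $0<u<1$, define
$$f(y,u)=\alpha u^{\alpha-1+\nu}g(yu^\nu),\qquad\tilde f(y,u)=f(y,u)\kappa(yu^\nu)\mathbb 1_{\{y>2w^{-\nu}\}}.$$
Then $f$ is a density, $|\tilde f|\le f$, and $\tilde f$ vanishes for $u\ge w$. The substitution $s=yu^\nu$ gives
$$\int u^k\tilde f(y,u)\,du=0\qquad\text{for all }y\text{ and }0\le k<M.\tag{5.9}$$

Under hypothesis $l\in\{0,1\}$, let $X$ be uniform on $I$, and let $(Y,W^\circ)$ have conditional density $f+l\varepsilon\chi((x-x_0)/H)\tilde f$. Take $\delta\to0$ with $\delta\ge w$, and put $v=\delta^{1/(1+\beta)}$. For a function $z$ with $|z|\le\delta$ and $\zeta$-Hölder norm at most one, set
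$$Y^{(2)}=2-W^\circ+z(X)\big(1-G(W^\circ/v)\big).$$
Then $e=2+z$ and $W=W^\circ+z(X)G(W^\circ/v)$.

We check that these laws belong to $\mathcal P$, with $\alpha_0=\alpha$ and $\gamma_1=1/4$. For $z=0$ and $0<u<1$,
$$f_j(u|x)=\alpha u^{\alpha-j\nu-1}\Big(\int s^jg+l\varepsilon\chi\Big(\frac{x-x_0}H\Big)\int_{s>2(u/w)^\nu}s^j\kappa g\Big).$$
This is an exact power for $u\le2^{-1/\nu}w$, with a coefficient of bounded $\eta$-Hölder norm. For larger $u$, its relative deviation from that power is $O(\varepsilon)=O(u^\beta)$.

The map $W^\circ\mapsto W$ is the identity below $v$. Above $v$, it changes the argument and the Jacobian by factors $1+O(\delta/v)=1+O(u^\beta)$. For $u\ge1/2$, the first bound in $(\mathcal D)$ is immediate once $L$ is large.

By (5.9), the conditional law of $Y$ is always the same, with $y^{-4}\le\overline F_1(y|x)\le16y^{-4}$ for $y\ge1$. Finally, $Y\le2^{1+\nu}W^{-\nu}$ gives both moment conditions. None of these constants depends on $M$.

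Since $p\le1/n=o(w^\alpha)$, we have, for every $z$,
$$\theta_p=\frac43\Big(\int sg+l\varepsilon\int s\kappa g\Big)p^{-1/4}.$$
The two values differ by a factor $1+c\varepsilon$, and $n^{-r'}=o(\varepsilon)$. It therefore suffices to find a prior on $z$ under which the two laws of the sample have total variation distance tending to zero.

If $r=r_0$, take $z=0$ and $M=1$. The squared Hellinger distance is then at most $CnH^dw^\alpha\varepsilon^2=Cn^{1-t/r_0}\to0$. From now on we may assume $t>\max(r_1,r_2)$.

*Step 2: the prior.* Take a small $\iota>0$, with $2\iota<(t-r_1)/\beta$, and set
$$\delta_1=n^\iota w,\qquad\delta=\begin{cases}\delta_1,&\zeta\le1,\\ n^{-r_1/\beta-\iota},&\zeta>1,\end{cases}\qquad h=\delta^{1/\zeta}.$$
Then $\delta_1\le\delta$ and
$$nh^d\delta^\alpha\le nh^d\delta^{\alpha_*}\le n^{-\iota\beta/r_1}.\tag{5.10}$$
Fix integers $M>1/\iota$ and $J>r_1/(\iota\beta)$. Let
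$$z(x)=c_J\,\delta\sum_{x'\in h\mathbb Z^d}\chi\Big(\frac{x-x'}h\Big)P_{x'}\Big(\frac{x-x'}h\Big),$$
keeping only the terms that meet $I$. The $P_{x'}$ are polynomials of degree at most $J$. Their coefficients are independent, with a common smooth density supported in $[-1,1]$. Denote the vector of all coefficients by $\omega$ and its density by $\pi$. For a small constant $c_J$, every such $z$ is admissible in Step 1.

*Step 3: labels.* Give each observation a random label $0$, $1$ or $2$, with respective conditional probabilities
$$1-G(W^\circ/\delta_1),\qquad G(W^\circ/\delta_1)\big(1-G(W^\circ/\delta)\big),\qquad G(W^\circ/\delta_1)G(W^\circ/\delta).$$
The labels have probabilities of exact orders $\delta_1^\alpha$, $\delta^\alpha$ and $1$.

The function $\tilde f$ integrates to zero and is supported where the label is surely $0$. Hence the labels, the covariates and $\omega$ are independent, with the same laws under both hypotheses. Revealing the labels can only increase the total variation distance, so we condition on labels and covariates. The hypotheses then differ only at observations with label $0$ and $\|X_i-x_0\|\le H$. Call these observations *relevant*.

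Put $U=2-Y^{(2)}$. Let $\varphi_z$ be the conditional density of $(Y,U)$ for a given label, when $z(X)=z$. We claim that, for $1\le k\le M$,
$$\int\frac{(\partial_z^k\varphi_z)^2}{\varphi_z}\le\begin{cases}C\delta_1^{-2k}&\text{for label }1,\\ C\delta^{-2k}\delta^{\alpha_*}\ln n&\text{for label }2.\end{cases}\tag{5.11}$$

To see this, let $u=u(U,z)$ invert $U=u-z(1-G(u/v))$. Then $\partial_z^ku=O(v^{1-k})$ and $\partial_z^k\partial_Uu=O(v^{-k})$, and both vanish for $u\ge2v$. Apply the chain rule and (5.8), and integrate over $y$. The left side of (5.11), multiplied by the probability of the label, is then at most $C\int u^{\alpha-1-2k}du$. The range of integration is $(\delta_1,2\delta)$ for label $1$ and $(\delta,2v)$ for label $2$. The first bound follows at once. The second follows from
$$\int_\delta^{2v}(\delta/u)^2u^{\alpha-1}du\le C\delta^{\alpha_*}\ln n.$$

The *neighbors* of an observation are the other observations whose covariates lie within distance $2h$ of its own. By (5.10) and binomial bounds, the following event has probability tending to one: every observation has at most $J$ neighbors with label $0$ or $1$, and at most $C(nh^d+\ln n)$ neighbors in all. We work on this event.

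*Step 4: exposed observations.* Call a relevant observation $i$ *exposed* if it has a neighbor with label $0$ and
$$\prod_j\frac{\|X_j-X_i\|}{2h}<\frac{\delta_1}\delta,$$
where $j$ runs over its neighbors with label $0$ or $1$.

A product of $k$ independent uniform variables is below $x\le1$ with probability at most $x(1+\ln(1/x))^{k-1}$. Sum over the possible sets of $k\le J$ such neighbors, one of which has label $0$, and use (5.10). The number $N_e$ of exposed observations then satisfies
$$\varepsilon^2\,\mathbb EN_e\le C\varepsilon^2\cdot nH^d\delta_1^\alpha\cdot nh^d\delta_1^\alpha\,(\delta_1/\delta)^d(\ln n)^J.$$
By (5.1), the right side is at most $Cn^{(D+\alpha+d_*)(r_2-t)/\beta+C'\iota}(\ln n)^J$, with $C'$ independent of $\iota$. It tends to zero if $\iota$ is small enough.

Given $\omega$, the likelihood ratio of each relevant observation lies in $[1-\varepsilon,1+\varepsilon]$. By the Hellinger bound, switching all exposed observations from hypothesis $0$ to hypothesis $1$ costs at most $\varepsilon\sqrt{N_e}$ in total variation. This cost is $o_{\mathbb P}(1)$.

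*Step 5: the other relevant observations.* We switch these one at a time. Fix one of them, $i$, and let $x'$ be a grid point nearest to $X_i$. We construct a function $\phi(x)=\chi((x-x')/h)P(x)$, with $\deg P\le J$, such that:

- $\phi(X_i)=\delta_1$;
- $\phi=0$ at the neighbors with label $0$;
- $|\phi|\le\delta_1$ at the neighbors with label $1$;
- the coefficients of $P$, as a polynomial in $(x-x')/h$, are $O(\delta)$.

If no neighbor has label $0$, take $P=\delta_1$. Otherwise take
$$P(x)=\delta_1\prod_j\frac{x^{[j]}-X_j^{[j]}}{X_i^{[j]}-X_j^{[j]}}.$$
The product runs over the neighbors with label $0$ or $1$, and $[j]$ is a coordinate attaining $\|X_i-X_j\|$. The bound on the coefficients holds because $i$ is not exposed.

Adding a multiple of $\phi$ to $z$ moves $\omega$ along a vector of bounded length. Write $\partial$ for the derivative along this vector, and $\varphi_j$ for the current conditional density of observation $j$. Along such lines, $\varphi_j$ is constant if $j\ne i$ has label $0$ or is not a neighbor. For the other $j\neq i$ it is smooth.

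Switching observation $i$ changes the mixture density by
$$\int\pi(\omega)\prod_{j\ne i}\varphi_j\ \Delta\big(y_i,U_i+z(X_i)\big)\,d\omega,$$
where $\Delta$ is a multiple of $\tilde f$ with $\|\Delta\|_1\le1$. By (5.9), $\Delta=\partial_u^M\Delta_M$ for a function $\Delta_M$ supported in $0\le u\le w$, with $\|\Delta_M\|_1\le w^M$. Since $\partial z(X_i)=\delta_1$, integrating by parts $M$ times bounds the $L^1$ norm of the change by
$$(w/\delta_1)^M\int\Big|\partial^M\Big(\pi\prod_{j\ne i}\varphi_j\Big)\Big|.\tag{5.12}$$
The integral is over $\omega$ and the other observations.

Given $\omega$, the variables $\partial^k\varphi_j/\varphi_j$, $1\le k\le M$, are centered and independent across $j$. Let $s_j^2$ be their largest variance. By (5.11) and (5.10),
$$\sum_js_j^2\le CJ+C(nh^d+\ln n)\delta^{\alpha_*}\ln n\le C.$$
Expand $\partial^k\prod\varphi_j/\prod\varphi_j$ by Leibniz's rule. Terms in which different sets of factors are differentiated are orthogonal. The second moment is therefore at most $C_M\prod_j(1+s_j^2)\le C$.

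The derivatives $\partial^k\pi$ have bounded $L^1$ norms, since only the coefficients of $P_{x'}$ move. Hence (5.12) is $O(n^{-\iota M})$. All these switches together cost $O(n^{1-\iota M})=o(1)$.

The conditional total variation distance thus tends to zero in probability. It is bounded by one, so its mean tends to zero. ∎

### 5.3 Proof of Theorem 2.3

The conditions imply $N\le n^{2r}w^{-\alpha}$ and $\sqrt{k_n}\,\varepsilon_n\to0$. Condition as in Section 5.1. With probability tending to one, $T_j(1+\hat\alpha_j)=0$. By (5.6) and the mean value theorem,
$$\hat\gamma-\gamma=\frac1N\sum_i\xi_i+o_{\mathbb P}(k_n^{-1/2}),\qquad\xi_i:=c_0w^{-a_0}\psi_{1+a_0}(R_i)-c_1w^{-a_1}Y_i\psi_{1+a_1}(R_i),$$
where $c_j=(1-\gamma)/(a_j\Xi_j(a_j))\in[c,C]$. We have $\mathbb E\xi=O(\varepsilon_n)$. By (5.5), $\mathbb E|\xi|^t\le Cw^{a_0(1-t)}$ for $t=2,q$.

To bound the variance from below, consider the event where $b(X)\le(2\Lambda)^{1/\lambda}$ and $s:=m+1-R\in(0,1)$. There $\psi_{1+a}(R)=s^{m-1-a}/\Gamma(m-a)$ and $\mathbb E[Y|W,X]\le Cw^{a_1-a_0}$. Consequently,
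$$w^{a_0}\mathbb E[\xi|W,X]\ge cs^{m-1-a_0}-Cs^{m-1-a_1}.$$
Since $a_0-a_1\ge L^{-2}$, the right side is bounded away from zero on a fixed small interval $s_0/2<s<s_0$. By (5.3), the corresponding event has probability at least $cw^{a_0}$. Hence $\mathbb E\xi^2\ge cw^{-a_0}$.

The Lyapunov ratio is therefore $O(k_n^{1-q/2})\to0$. This gives both $\sum\xi_i/(N\mathbb E\xi^2)^{1/2}\rightsquigarrow\mathcal N(0,1)$ and $\sum\xi_i^2/(N\mathbb E\xi^2)\to1$ in probability.

By (5.6) and $|\partial_a\psi_a|\le C\Psi_j$, we have, uniformly in $i$,
$$|\hat\xi_i-\xi_i|\le o_{\mathbb P}(1)\sum_{j=0}^1w^{-a_j}Y_i^j\Psi_j(R_i).$$
So (5.5) yields $N\hat\sigma^2/\mathbb E\xi^2\to1$ in probability. Finally, $\ln(\hat B_0/p)\to\infty$ because $\alpha r/\beta<1$. The result follows from (5.7), on letting $\Lambda\to\infty$ to remove the conditioning. ∎

### 5.4 Proofs of the auxiliary results

**Proof of Lemma 5.1.** For $\phi$ smooth on $[1,m+1]$,
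$$\sum_{k=0}^m(-1)^{m-k}\binom mk\phi(1+k)=\mathbb E\phi^{(m)}(S).$$
By the beta integral, the left side of (2.3) is this difference for
$$\phi(y)=\frac{\Gamma(1+\mu)(y+b)^{m+\mu-a}}{\Gamma(m+1+\mu-a)}.$$
This proves (2.3). For $s<0$, the same formula gives $\psi_a(s)=\mathbb E(S-s)^{-a}/\Gamma(1-a)$, and the bounds follow since $1/\Gamma$ is entire. For $s\ge0$, they follow from the definition, because $m-a\ge1$. ∎

**Proof of Lemma 5.2.** From $r\le r_0$ we get
$$nH^d\ge cn^{2r}w_0^{-\alpha}.\tag{5.13}$$
Together with $\delta\ge n^{-r_1/\beta}$, this shows $nh^d\ge c\delta^{-\alpha_*}$. In each cell, some candidate $P^*$ has $\|e-P^*\|\le C\delta$. For any candidate $P$, the choice of subcubes ensures that
$$P^*-P\text{ has constant sign and modulus at least }\tfrac12\|P^*-P\|\text{ on some subcube.}\tag{5.14}$$

Let $\delta_0=\delta+(C\ln n/(nh^d))^{1/\alpha}$. For small $u$, we have $\mathbb P(W\le u|X=x)\ge cu^\alpha$. With probability tending to one, every subcube of every cell therefore contains an observation with $W\le\delta_0$. The criterion defining $P_0$ is then $O(\delta_0)$ at $P^*$. By (5.14), it is at least $\frac12\|P^*-P\|-C\delta_0$ at $P$. Hence $\|P_0-e\|\le C\delta_0$. This settles the case $\alpha\le2$, where $\alpha_*=\alpha$.

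Let $\alpha>2$. Then $nh^dv^\alpha\ge cv^{-2\beta}$, so $\delta_0=o(v/\ln n)$. Thus $P^*$ competes in (2.5), and every competitor has $\|e-P\|\le2v/\ln n$. There are only polynomially many cells and candidates. By Bernstein's inequality, with probability tending to one,
$$\hat F_{\mathcal C}(u;P)=A_0\,\mathbb E\big[(u+\Delta(X))^{a_0}\,\big|\,X\in\mathcal C\big]\big(1+O(v^\beta\ln n)\big),\qquad\Delta:=e-P,$$
simultaneously for all subcubes, all candidates with $\|\Delta\|\le2v/\ln n$, and $u\in\{v,2v,4v\}$. Here we also used $(\mathcal D)$, $(\mathcal H)$ and $H^\eta\le v^\beta$.

Expanding the logarithm, we find that (2.5) equals
$$\frac{a_0}{4v}\max_{\mathcal C}\big|\mathbb E[\Delta(X)|X\in\mathcal C]\big|+O\big(\|\Delta\|^2/v^2+v^\beta\ln n\big).$$
At $P^*$ this is $O(v^\beta\ln n)$. By (5.14), the maximum is at least $\frac12\|\Delta\|-C\delta$. Since $\|\Delta\|=o(v)$, the minimizer satisfies $\|\Delta\|\le Cv^{1+\beta}\ln n=C\delta\ln n$. ∎

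**Proof of Lemma 5.3.** If $r\le r_1$, then $\delta=w_0$. Lemma 5.2 gives $\sup|b|=o_{\mathbb P}(1)$, and (5.13) completes the proof.

Let $r>r_1$. Then $r\le r_2$, $\delta=n^{-r_1/\beta}$ and $w_0/\delta\to0$. By (5.13),
$$n\delta^{d/\zeta}=\delta^{-\alpha_*}\ll w_0^{-\alpha}\ll nH^d.$$
Hence $h\asymp\delta^{1/\zeta}$ and $h_2\le h\le h_1\le H$. With probability tending to one, each block contains at least $cw_0^{-\alpha}$ observations. Then $|\Omega|\asymp nH^dw_0^\alpha h_2^d$, and (5.1) with $t=r$ gives $n|\Omega|\ge cn^{2r}w_0^{-\alpha}$.

On a patch,
$$e(x)-\hat e(x)=W_*+(e-\tilde e)(x)-(e-\tilde e)(X_*).$$
If $\zeta\le1$, then $\tilde e$ is constant on the patch, and $e$ oscillates there by $O(h_2^\zeta)=o(w)$. If $\zeta>1$, compare $\tilde e$ with the Taylor polynomial of $e$ on the cell, and use the equivalence of norms on polynomials. Lemma 5.2 then gives
$$\|\nabla(e-\tilde e)\|\le C\delta(\ln n)^{\max(1,1/\alpha)}/h.$$
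Since $h_2/h\asymp w_0/\delta$, the oscillation on the patch is again $o(w)$. In both cases $-1/2\le b\le W_*/w+1/2$.

The patches have comparable probabilities. So it remains to show $\mathbb EW_*^\lambda\le Cw^\lambda$, given that the block contains $n'\ge cw_0^{-\alpha}$ observations. By $(\mathcal R)$, $(\mathcal H)$ and $H^\eta\ln n\to0$, an observation from the block satisfies, for $1\le y\le n$,
$$\mathbb P(Y>y)\ge cy^{-1/\gamma},\qquad\mathbb E\big[W^\lambda\mathbb 1_{\{Y>y\}}\big]\le Cy^{-(1+\lambda/a_0)/\gamma}.$$

Let $y_k=(n'2^{-k})^\gamma$ for $0\le k\le\log_2n'$. If the largest loss lies in $(y_k,y_{k-1}]$, the other $n'-1$ losses are at most $y_{k-1}$. The latter event has probability at most $e^{-c2^k}$. Sum over the index of the largest loss and over these intervals, including the two end intervals. This gives
$$\mathbb EW_*^\lambda\le C(n')^{-\lambda/a_0}\sum_{k\ge0}2^{k(1+\lambda/a_0)}e^{-c2^k}+L^\lambda e^{-cn'}\le C(n')^{-\lambda/a_0}.$$
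Since $a_0\le\alpha$, this is $O(w^\lambda)$. ∎

**Proof of Proposition 2.1.** Let $\mu$ have density $K_h(x_0-\cdot)$, and let $u$ solve $\int(e-u)_+^\alpha d\mu=2p$. By Chebyshev's inequality, $\hat Q>u$ with probability tending to one. For fixed $R$, the strip $\{u<e\le u+Rp^{1/\alpha}\}$ has $\mu$-mass $O(Rp^{1/\alpha}/h)=o(1)$. The set above the strip has mass at most $2R^{-\alpha}$. Hence $\mu\{e>u\}\to0$.

The weighted fraction of observations with $Y^{(2)}\ge\hat Q$ is at most $p+O_{\mathbb P}(1/(nh^d))$. Those with $V>Rp$ therefore contribute at most $(Rp)^{-\gamma}(1+o_{\mathbb P}(1))$ to $\bar\theta_n$. By Markov's inequality, those with $V\le Rp$ contribute
$$O_{\mathbb P}\big(p^{-1}\mu\{e>u\}(Rp)^{1-\gamma}\big)=o_{\mathbb P}(p^{-\gamma}).$$
Since $\theta_p=p^{-\gamma}/(1-\gamma)$ and $R$ is arbitrary, the claim follows. ∎
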